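# A Triangular View of the Expressivity of Recurrent Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How much algebra is needed to bound the languages that a recurrent network recognizes? Nowak, Cotterell, and Boumasmoud show that the syntactic monoid of such a language divides a wreath product of layer monoids, and they deduce three upper bounds for diagonal state-space models. This paper gives a short, self-contained proof of the division theorem and of all three bounds. The division is read directly from the update equations. The three bounds become one, because both floating-point coordinates and the bits of wraparound integers are updated by monotone maps. The proof needs no classification of the subgroups of a layer, no closure theorem for wreath products, and no appeal to the Krohn–Rhodes theorem.

## 1. Introduction

Modular counting is a standard test of recurrent language models. Sarrof et al. (2024) showed that finite-precision diagonal state-space models (SSMs) with nonnegative gates cannot recognize parity. Grazzi et al. (2025) showed that negative gates give parity, but no modulus other than a power of two. Both arguments follow the network along a repeated input. Alsmann et al. (2026, Lemma 2) give a particularly short version for one repeated letter and nonnegative gates, using monotonicity of rounding. Knorozova and Ronca (2023) obtain related bounds for cascades of single neurons. Such results can be sensitive to where rounding occurs (Petty et al., 2026).

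Nowak et al. (2026a) make the arithmetic part of the model. Their central result is that the syntactic monoid of a recognized language divides the *realized wreath product* of the layers (their Lemma 3.13 and Eq. 3.1). They later apply it to transformers (Nowak et al., 2026b). For diagonal SSMs they derive three theorems (2026a, Appendix J): nonnegative floating-point recurrences give aperiodic monoids, while signed floating-point and unsigned-integer recurrences admit only 2-groups. Their proof determines the subgroups available to a coordinate in each arithmetic, carries this information through direct and wreath products, and finishes with the theorem of Krohn and Rhodes (1965).

This paper proves the general result as Theorem 3.4 and the three SSM theorems as Theorem 5.3. The first proof rests on the same feedforward property as the original, but takes only a few lines once wreath products are written in coordinates. The larger saving is in the second. *Every self-map of $\{0,1\}$ is monotone*, so integer arithmetic, read bit by bit, falls under the same argument as signed floating point. A single repeated-input argument then bounds all group divisors, and an explicit change of variables gives the decomposition into flip-flops and copies of $\mathbb Z/2\mathbb Z$. The individual devices are classical and are credited where they occur. The only outside facts used are Cauchy's theorem and the nontriviality of the center of a nontrivial finite 2-group.

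## 2. Algebraic Preliminaries

All state sets are nonempty. Monoids act on the right, so $z\cdot(mn)=(z\cdot m)\cdot n$. For individual maps we also use the usual notation $h(z)$ and $g\circ h$.

### 2.1. Automata and Their Monoids

**Definition 2.1.** An **automaton** over a finite alphabet $\Sigma$ is a set $Z$ with an action of $\Sigma^*$, an initial state, and a set of accepting states. It recognizes the words that send the initial state to an accepting state. Its **transition monoid** consists of the maps $z\mapsto z\cdot w$ for $w\in\Sigma^*$.

**Definition 2.2.** The **syntactic monoid** $M(\mathcal L)$ of a language $\mathcal L$ is the quotient of $\Sigma^*$ that identifies $u$ and $v$ when $xuy\in\mathcal L\Leftrightarrow xvy\in\mathcal L$ for all words $x,y$. A monoid $M$ **divides** $M'$, written $M\prec M'$, if it is a quotient of a submonoid of $M'$. A finite monoid is **aperiodic** if it satisfies an identity $x^{S+1}=x^S$.

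If $u$ and $v$ act identically on an automaton recognizing $\mathcal L$, then so do $xuy$ and $xvy$. Hence $M(\mathcal L)$ is a quotient of the transition monoid.

### 2.2. Wreath Products in Coordinates

**Definition 2.3.** Let $M$ and $M'$ be monoids of self-maps of $Z$ and $Z'$. Their **wreath product** $M\wr M'$ consists of the maps
$$(z,z')\mapsto\bigl(z\cdot m,\ z'\cdot\phi(z)\bigr),\qquad m\in M,\quad \phi\colon Z\to M'.$$

Each further factor appends a coordinate whose update is selected by the earlier coordinates. Thus, writing $z_{<k}=(z_1,\dots,z_{k-1})$, the iterated product $M_1\wr\dots\wr M_K$ consists exactly of the self-maps $F$ of $Z_1\times\dots\times Z_K$ of the form
$$(z\cdot F)_k=z_k\cdot F[z_{<k}],\qquad F[z_{<k}]\in M_k,\qquad 1\le k\le K. \tag{2.1}$$
We call such a map **triangular**, and we call the maps $F[z_{<k}]$ its **sections**. This description goes back to Kaloujnine (1948). The maps (2.1) form a monoid, because
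$$(FG)[z_{<k}]=F[z_{<k}]\;G[(z\cdot F)_{<k}].$$

**Definition 2.4.** A **cascade** over $M_1,\dots,M_K$ is an automaton on $Z_1\times\dots\times Z_K$ in which every letter acts as in (2.1). The factors $Z_k$ are its **cells**.

Every word then acts as in (2.1) too. So if a cascade has transition monoid $M$ and recognizes $\mathcal L$, then
$$M(\mathcal L)\prec M\le M_1\wr\dots\wr M_K, \tag{2.2}$$
where $\le$ denotes submonoid inclusion.

## 3. Algebraic RNNs as Cascades

### 3.1. Cores and Wirings

The model is that of Nowak et al. (2026a, Section 3). Its state, input, and output sets may be infinite.

**Definition 3.1.** An **algebraic semi-RNN** $\mathcal R$ of depth $N$ consists of **cores** $(Z_n,X_n,Y_n,f_n,g_n)$ for $1\le n\le N$, with maps $f_n\colon Z_n\times X_n\to Z_n$ and $g_n\colon Z_n\times X_n\to Y_n$, and of **wirings** $\tau_{n+1}\colon X_n\times Y_n\to X_{n+1}$ for $n<N$. An input $t\in X_1$ acts on $Z=Z_1\times\dots\times Z_N$ by the map $F_t\colon z\mapsto z'$ defined by
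$$x_1=t,\qquad z_n'=f_n(z_n,x_n),\qquad x_{n+1}=\tau_{n+1}\bigl(x_n,g_n(z_n',x_n)\bigr). \tag{3.1}$$

**Definition 3.2.** For $T\subseteq X_1$, let $X_n^T$ be the set of values of $x_n$ in (3.1) as $(z,t)$ ranges over $Z\times T$. Let $M_n^T$ and $M_n$ be the monoids generated by the maps $f_n(-,x)$ with $x\in X_n^T$ and $x\in X_n$, respectively. The **realized** and **ambient wreath products** are
$$W_{\mathcal R}^T=M_1^T\wr\dots\wr M_N^T,\qquad W_{\mathcal R}=M_1\wr\dots\wr M_N.$$
We write $M_{\mathcal R}^T$ for the monoid generated by the maps $F_t$ with $t\in T$.

**Definition 3.3.** An **algebraic RNN** $\mathcal A$ consists of a semi-RNN $\mathcal R^+$, an encoder $e\colon\Sigma\to X_1$, an initial state, and a set $P$ of states of the last core. The last core is the **accepting core**, and the others form the **base**. A letter $\sigma$ acts as $F_{e(\sigma)}$, and a state is accepting when its last coordinate lies in $P$. The language of this automaton is $\mathcal L(\mathcal A)$.

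### 3.2. Factorization

**Theorem 3.4** (Factorization and division; Nowak et al., 2026a). *For every algebraic semi-RNN $\mathcal R$ and every $T\subseteq X_1$,*
$$M_{\mathcal R}^T\le W_{\mathcal R}^T\le W_{\mathcal R}.$$
*For every algebraic RNN $\mathcal A$,*
$$M(\mathcal L(\mathcal A))\prec M_{\mathcal R^+}^{e(\Sigma)}\le W_{\mathcal R^+}^{e(\Sigma)}\le W_{\mathcal R^+}.$$

*Proof.* In (3.1), the value $x_n$ is computed from $t$ and $z_{<n}$ alone. So for $t\in T$, the map $F_t$ has the form (2.1), with sections $f_n(-,x_n)\in M_n^T\le M_n$. This gives the first chain. Taking $T=e(\Sigma)$ and applying (2.2) gives the second. ∎

*Remark 3.5 (Skip connections).* The proof is unchanged if a wiring may read the inputs and outputs of all earlier cores, since $x_n$ still depends only on $t$ and $z_{<n}$.

## 4. The Role of Arithmetic

### 4.1. Discretized Diagonal Recurrences

**Definition 4.1.** An **SSM automaton** is an algebraic RNN of the following kind. The state of each base core is a vector with finitely many coordinates. Each coordinate is updated by a scalar rule whose coefficients $a,b$ are functions of the core's input. There are two arithmetic models.

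- **Floating point** ($\mathrm{FP}$). The coordinate ranges over a finite set $D\subset[-\infty,\infty]$ of representable values, and the rule is
$$z\mapsto\square\bigl(\square(az)+b\bigr),$$
where the rounding map $\square$ is nondecreasing. As in Nowak et al. (2026a, Appendix J.2), the two zeros are identified, and each update is assumed to be a self-map of $D$ that produces no NaN. The automaton is **nonnegative** if $a\ge0$ always.
- **Unsigned integers** ($\mathrm{INT}^p$). The coordinate ranges over $\mathbb Z/2^p\mathbb Z$, and the rule is $z\mapsto az+b$.

The accepting core is finite and **memoryless**, meaning that its new state depends only on its input.

For the diagonal recurrence $z\mapsto A(x)z+B(x)x$, the coefficients of coordinate $i$ are the computed values of $A(x)_{ii}$ and $(B(x)x)_i$. The coefficient functions, readouts, and wirings may be arbitrary.

*Remark 4.2 (Decoders).* Nowak et al. represent a memoryless decoder by an accepting core with one state. Taken literally, such a core accepts either all words or none. Definition 4.1 covers that case and also the intended one, in which a two-state core holds the decoder's latest verdict.

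### 4.2. Monotone Cascades

**Definition 4.3.** A self-map of a totally ordered set is **monotone** if it is nondecreasing or nonincreasing. A cascade is **monotone** if its cells are finite totally ordered sets and all sections of letters are monotone. It is **isotone** if, in addition, all these sections are nondecreasing.

Both classes of maps are closed under composition, so the sections of words have the same property as the sections of letters.

**Lemma 4.4** (Both arithmetics are monotone). *Up to renaming states, every SSM automaton is a monotone cascade. A nonnegative one over $\mathrm{FP}$ is isotone.*

*Proof.* List the coordinates layer by layer, and put the accepting core last. The sections at the accepting core are constant, hence nondecreasing for any order on its states. At every other coordinate, (3.1) shows that $a$ and $b$ are determined by the letter and the earlier layers.

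Over $\mathrm{FP}$, take each coordinate as a cell. Rounding and adding $b$ are nondecreasing. Multiplication by $a$ is nondecreasing if $a\ge0$ and nonincreasing otherwise.

Over $\mathrm{INT}^p$, split each coordinate into its bits $0,\dots,p-1$, least significant first. The residue of $az+b$ modulo $2^{j+1}$ depends on $z$ only through bits $0,\dots,j$. Once the letter and the earlier cells are fixed, the new bit $j$ is therefore a function of the old bit $j$. All four self-maps of $\{0,1\}$ are monotone. ∎

The bitwise triangularity used here is the T-function property of Klimov and Shamir (2002). The upper bounds make no further use of the arithmetic.

## 5. Case Study: Bounds for Diagonal SSMs

### 5.1. Periods

The next lemma adapts the repeated-input argument of Sarrof et al. (2024) and Alsmann et al. (2026), with the period doubling of Grazzi et al. (2025, Theorem 2). Starting from a state on a cycle removes the need to track convergence.

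**Lemma 5.1** (Periods). *Consider a monotone cascade with $K$ cells and $S$ states. Put $r=1$ if it is isotone and $r=2$ otherwise. For every word $w$, the words $w^{S+r^K}$ and $w^S$ act identically.*

*Proof.* Let $y$ be any state and put $z=y\cdot w^S$. Two of the states $y,y\cdot w,\dots,y\cdot w^S$ coincide, so $z\cdot w^q=z$ for some $q\ge1$. We show by induction on $k$ that $z\cdot w^{r^k}$ agrees with $z$ on the first $k$ cells. The case $k=0$ is vacuous, and the case $k=K$ is the lemma.

Suppose that $u=w^{r^{k-1}}$ leaves $z_{<k}$ unchanged. Then each repetition of $u$, starting from $z$, applies the same section $h=u[z_{<k}]$ to cell $k$. The map $g=h^r$ is nondecreasing. Applying $g$ repeatedly to whichever of $z_k\le g(z_k)$ and $z_k\ge g(z_k)$ holds shows that the sequence
$$z_k,\ g(z_k),\ g^2(z_k),\ \dots,\ g^q(z_k)$$
is monotone. Its last term is $(z\cdot u^{rq})_k=z_k$, so it is constant. Hence $u^r=w^{r^k}$ leaves the first $k$ cells of $z$ unchanged. ∎

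### 5.2. Two-state cells

A **flip-flop** is the monoid on $\{0,1\}$ consisting of the identity and the two constant maps. The group $\mathbb Z/2\mathbb Z$ acts on $\{0,1\}$ by addition. The next lemma is needed only for the wreath-product form of the bounds.

**Lemma 5.2** (Two-state cells). *The language of a monotone cascade is recognized by a cascade over flip-flops and copies of $\mathbb Z/2\mathbb Z$. For an isotone cascade, flip-flops suffice.*

*Proof.* We change variables one cell at a time. Let $C$ be a cell, and let $\pi\colon C'\to C$ be a surjection from a product of new cells. Suppose that every section $h$ of a letter at $C$ has a triangular lift $\hat h$ on $C'$, meaning that $\pi\circ\hat h=h\circ\pi$. Replace $C$ by $C'$, replace each $h$ by $\hat h$, and choose a preimage of the initial value. Let the later cells and the acceptance condition read $C'$ through $\pi$. The result is a cascade whose runs project to the original runs, so it recognizes the same language. The other cells acquire no new sections. We make three substitutions of this kind.

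*(a) Remove reversals.* Let $\rho$ be the order-reversing involution of $C$, and put $\pi(s,y)=\rho^s(y)$ on $\mathbb Z/2\mathbb Z\times C$. Set $\epsilon=0$ if $h$ is nondecreasing and $\epsilon=1$ otherwise, and lift $h$ to
$$\hat h(s,y)=\bigl(s+\epsilon,\ (\rho^{s+\epsilon}\circ h\circ\rho^s)(y)\bigr).$$
The sections at $s$ lie in $\mathbb Z/2\mathbb Z$. Those at $y$ are nondecreasing, because the number of reversals, $(s+\epsilon)+\epsilon+s$, is even. For an isotone cascade we skip this step.

*(b) Shorten the cell.* Now let $C=\{1,\dots,n\}$, with $n\ge2$, have nondecreasing sections. For $c\in C$, let $\iota_c\colon\{1,\dots,n-1\}\to C\setminus\{c\}$ be the increasing bijection, and put $\pi(c,y)=\iota_c(y)$. Lift the identity to the identity. Any other nondecreasing $h$ is not a bijection, so its image misses some point $c_h$. Lift it to
$$\hat h(c,y)=\bigl(c_h,\ (\iota_{c_h}^{-1}\circ h\circ\iota_c)(y)\bigr).$$
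Each section at $c$ is the identity or a constant. The sections at $y$ are nondecreasing maps on $n-1$ points. Repeat on $y$ until it has one point.

*(c) Encode in binary.* Apart from the copies of $\mathbb Z/2\mathbb Z$, every cell $C$ now has only identity and constant sections. Choose any surjection $\pi\colon\{0,1\}^\ell\to C$ with $\ell\ge1$. Lift the identity to the identity, and lift the constant map with value $c$ to a constant map with value in $\pi^{-1}(c)$. Each bit is then a flip-flop. ∎

Step (b) is the classical permutation–reset construction (Zeiger, 1967; Ginzburg, 1968). It completes the decomposition here because a finite total order has no nontrivial automorphism. The splitting in (a) is familiar from monoids of monotone maps (see Stein, 2025). D'Agostino et al. (2023) likewise use an order on states to decompose Wheeler automata directly.

### 5.3. Upper bounds

**Theorem 5.3** (Diagonal SSMs; Nowak et al., 2026a). *Let $\mathcal A$ be an SSM automaton, and let $M=M(\mathcal L(\mathcal A))$.*

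1. *If $\mathcal A$ is nonnegative over $\mathrm{FP}$, then $M$ is aperiodic and divides a wreath product of flip-flops.*
2. *If $\mathcal A$ is over $\mathrm{FP}$ with arbitrary signs, or over $\mathrm{INT}^p$, then every group divisor of $M$ is a finite 2-group, and every nontrivial simple group divisor is $\mathbb Z/2\mathbb Z$. Moreover, $M$ divides a wreath product of flip-flops and copies of $\mathbb Z/2\mathbb Z$.*

*Proof.* By Lemmas 4.4 and 5.1, the transition monoid of $\mathcal A$ is finite and satisfies
$$x^{S+r^K}=x^S.$$
This identity passes to subsemigroups and quotients, hence to $M$ and its group divisors. In case 1 we have $r=1$, which is aperiodicity. In case 2, cancellation in a group divisor gives $x^{2^K}=1$. By Cauchy's theorem, every prime dividing the order of a finite group is the order of one of its elements, so the group is a 2-group. A nontrivial finite 2-group has a central subgroup of order two, and it equals that subgroup if it is simple.

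The two statements about wreath products follow from Lemmas 4.4 and 5.2 and from (2.2). ∎

*Remark 5.4 (The signed statement).* The signed floating-point theorem of Nowak et al. is worded as saying that every group divisor is $\mathbb Z/2\mathbb Z$. This must refer to nontrivial *simple* divisors, as their wreath-product reformulation and their subsequent remark on depth confirm. Indeed, let two letters each negate one of two coordinates, and let $(1,1)$ be both the initial and the only accepted vector. The resulting language has syntactic monoid $(\mathbb Z/2\mathbb Z)^2$.

**Corollary 5.5** (Modular counting). *Let $\mathcal L_k$ be the set of binary words whose number of ones is divisible by $k\ge1$. If an SSM automaton recognizes $\mathcal L_k$, then $k$ is a power of two. If the automaton is nonnegative over $\mathrm{FP}$, then $k=1$.*

*Proof.* Apply Theorem 5.3 to $M(\mathcal L_k)=\mathbb Z/k\mathbb Z$. ∎

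### 5.4. A lower bound

The parity construction of Nowak et al. separates the two arithmetics, and it works for all powers of two.

**Example 5.6.** Let $1\le j\le p$. Over $\mathrm{INT}^p$, take one coordinate with initial value $0$ and update $z\mapsto z+2^{p-j}\sigma$ on the letter $\sigma\in\{0,1\}$. The accepting core starts in its accepting state and records whether the new value is $0$. After a word with $n$ ones, the value is $2^{p-j}n \bmod 2^p$. The automaton therefore recognizes $\mathcal L_{2^j}$, although its multiplier is always $1$.

As $p$ varies, the attainable moduli are thus exactly the powers of two. The reference to every even modulus in the abstract of Nowak et al. (2026a) needs this restriction, which agrees with the corollary in their Appendix J.3.

## 6. Conclusion

The wreath-product factorization of a recurrent network amounts to the triangular form of its update equations. For diagonal SSMs, both arithmetic models refine this form to one with monotone sections. The bounds on group divisors then follow because a monotone sequence that returns to its starting value is constant, and the wreath-product decompositions follow from three explicit substitutions. Like the original theorems, the SSM bounds assume sequential evaluation in a fixed finite arithmetic without NaNs.
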